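# Learning Perceptron Networks with Bounded Overlap from Gaussian Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the overlap between receptive fields affects the cost of learning a perceptron network from random examples alone. The inputs are Gaussian, and the network above the first layer may compute any unate function. If each input feeds at most $r$ units, we recover in time $n^{O(r)}$ every first layer unit that is separated from the others and contributes noticeably to the decision boundary. This exponent is optimal, up to a constant factor, for statistical query algorithms. No rank condition is imposed, and there may be $r$ times as many units as inputs. Our main theorem needs much less than bounded overlap. It suffices that the units can be removed one at a time, each being crossed by a direction that crosses at most $r$ remaining units. When neither the order nor the directions are known, the time is $n^{O(r^2)}$. This covers convolutional layers with $r$ channels and filters of any size, even in an unknown basis. We also PAC learn intersections of halfspaces with overlap $r$ in polynomial time for each fixed $r$, with no other assumption on the halfspaces.

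**Keywords:** Neural networks, PAC learning, overlap, overcomplete layers, intersections of halfspaces, method of moments

## 1. Introduction

Hancock, Golea, and Marchand (1994) asked how much of the difficulty of learning a neural network is due to overlapping receptive fields. They showed that networks with no overlap are learnable in polynomial time from examples and membership queries, and they asked whether a simple input distribution could replace the queries. Unrestricted networks are hard even under the uniform distribution, given cryptographic assumptions (Kharitonov, 1993). This paper concerns the range between these extremes. We take Gaussian inputs, allow no queries, and measure the cost of finding the first layer as a function of its overlap.

Many algorithms learn functions of $k$ halfspaces under such distributions (Baum, 1990; Blum and Kannan, 1997; Vempala, 2010; Diakonikolas, Kane, and Ma, 2026), but their running times are superpolynomial in $k$. For intersections under the Gaussian distribution, the standard bounds are $n^{\mathrm{poly}(1/\epsilon)\log k}$ (Klivans, O'Donnell, and Servedio, 2008) and $\mathrm{poly}(nk/\epsilon)+(k/\epsilon)^{O(k^2)}$ (Diakonikolas, Kane, and Stewart, 2018). Neither is polynomial for $n$ halfspaces in which each variable occurs twice.

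Methods that are polynomial in $k$ need other assumptions. Tensor methods can handle more units than inputs, but they use a linear output unit (Janzamin, Sedghi, and Anandkumar, 2015; Awasthi, Tang, and Vijayaraghavan, 2021). Sedghi and Anandkumar (2014) recover a sparse random first layer of a deep network under full rank conditions. The closest work is that of Goel and Panigrahy (2019). They recover a well-conditioned first layer in polynomial time, provided that the thresholds are $\Omega(\sqrt{\log n})$ and the upper network is a polynomial with bounded coefficients and noticeable linear terms.

Our main contribution is an algorithm whose exponent depends only on the overlap. The weight vectors may be linearly dependent, the thresholds need not be high, and the upper network may have any depth. Overlap may be measured in directions unknown to the learner, and a unit stops counting toward it once that unit has been found.

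The algorithm looks for polynomial vector fields whose flows preserve the target. A direction that crosses only $r$ units supplies such a field of degree $r$, however many units there are elsewhere. We show that moments of bounded order force every approximately preserving field to be nearly tangent to the hyperplanes of these units. A determinant formed from the fields then reveals the hyperplanes. We mask the hyperplanes found and repeat, and errors do not accumulate from round to round.

Several ingredients have precedents. Integration by parts against a known density underlies the tensor methods above. Lasserre and Putinar (2015) recover algebraic boundaries from moments by Stokes' formula, using an order proportional to the degree of the whole boundary, which here is $k$. Kayal (2012) finds hidden coordinates of polynomials from their infinitesimal symmetries. Saito (1980) studied vector fields tangent to a hypersurface, whose determinants vanish on it. Vidal, Ma, and Sastry (2005) obtain normals by differentiating a vanishing polynomial. Our lower bound uses the step functions with vanishing moments of Diakonikolas, Kane, and Zarifis (2020).

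Sections 2 and 3 give definitions and standard estimates. Section 4 explains how to set aside the units already found. Section 5 treats a known direction, as preparation for the unknown directions of Section 6. Section 7 extracts the weights. Section 8 proves the main theorem, two PAC learning results, and the lower bound. Section 9 lists what remains open.

## 2. Definitions

Let $n\ge2$. We write $\gamma$ for the standard Gaussian density on $\mathbb R^n$ and for its measure, $\varphi$ for the one-dimensional density, and $\|\cdot\|$ for the norm of $L^2(\gamma)$.

A *unit* is an affine function $\ell(x)=w\cdot x-b$ with $|w|=1$. Its output $h(x)$ is 1 if $\ell(x)\ge0$ and 0 otherwise. Its *hyperplane* is $H=\{\ell=0\}$. Let $\gamma_H$ be the law of $bw+x-(w\cdot x)w$ for $x\sim\gamma$, and let $\|\cdot\|_H$ be the norm of $L^2(\gamma_H)$. With $dS$ denoting surface measure, $\int_H g\gamma\,dS=\varphi(b)\,\mathbb E_{\gamma_H}g$.

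The *distance* between two units is
$$d(\ell,\ell')=\min(\|\ell-\ell'\|,\|\ell+\ell'\|).$$
Since $\|\ell-\ell'\|^2=|w-w'|^2+(b-b')^2$, this is the distance between their parameters, up to sign. A *direction* is a vector $u$ of length one. It *crosses* $\ell$ if $w\cdot u\ne0$.

A *network* is a function
$$f(x)=F(h_1(x),\dots,h_k(x)),$$
where the units $\ell_1,\dots,\ell_k$ have distinct hyperplanes $H_1,\dots,H_k$, and $F:\{0,1\}^k\to[0,1]$ is *unate*. This means that $F$ is either nondecreasing or nonincreasing in each argument. A perceptron network has a unate $F$ if it has one hidden layer, if each hidden unit has one outgoing weight, or if the weights above the first layer are nonnegative. By negating units, which can be done while changing $f$ only on a null set, we assume that $F$ is nondecreasing.

The network has *overlap* $r$ if each input has a nonzero weight in at most $r$ units.

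For $z\in H_i$, let $J_i(z)\in[0,1]$ be the increase in $F$ when its $i$th argument changes from 0 to 1 and the others are held at $h_m(z)$. Put
$$v_i=\int_{H_i}J_i\,\gamma\,dS .$$
When $F$ is boolean, $v_i$ is the Gaussian area of the part of the decision boundary that lies in $H_i$.

A single parameter $M$ controls all quantitative conditions.

*Definition 1.* Unit $i$ is *visible* if $v_i\ge1/M$. It is *isolated* if $d(\ell_i,\ell_m)\ge1/M$ for all $m\ne i$.

Conditions of this kind are needed to identify weights. A redundant face of a polytope leaves no trace in the data, and two nearly equal units can cancel.

*Definition 2.* An *$r$-peeling* is a sequence of distinct visible, isolated units with the following property. For each unit $i$ of the sequence there is a direction $u$ such that $|w_i\cdot u|\ge1/M$ and $u$ crosses at most $r$ units of the network other than the predecessors of $i$. The peeling is *axial* if every such $u$ can be taken to be a coordinate vector.

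A peeling need not contain all the units. Here are three examples.

1. In a network of overlap $r$, the visible, isolated units form an axial $r$-peeling in any order, provided $M\ge\sqrt n$. For each unit, use its input of largest absolute weight.
2. Suppose all units are visible and isolated, and each has weight at least $1/M$ in absolute value on the last input it reads. If each input is the last input of at most $r$ units, then listing the units by decreasing last input gives an axial $r$-peeling. This applies to an unpadded convolutional layer with $r$ channels. The filters may have any size, so the overlap itself is unbounded.
3. If $f(x)=f_0(Rx)$, where $R$ is an unknown matrix of condition number $\kappa$, a direction $u$ for $f_0$ becomes $R^{-1}u/|R^{-1}u|$ for $f$. It crosses the same units, and $|w_i\cdot u|$ decreases by a factor of at most $\kappa$. The directions in the first two examples therefore survive an unknown change of basis.

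The peeling condition does not bound the condition number of the weights. For example, $w_1=e_1$ and $w_i\propto e_i-2e_{i-1}$ have the pattern of the second example with $r=1$, and their condition number is exponential in $n$.

## 3. The learning model and basic estimates

An example is a pair $(x,y)$ with $x\sim\gamma$, $y\in\{0,1\}$, and $\mathbb E[y\mid x]=f(x)$. To *PAC learn* a boolean $f$ is to output, with probability at least $1-\delta$, a hypothesis with error at most $\epsilon$ under $\gamma$. We charge unit cost for operations on real numbers.

The learner is given $r$ and $M$. We assume that $M$ is an integer, that $M\ge n,k,r$, and that $M$ exceeds a sufficiently large absolute constant. Increasing $M$ preserves Definitions 1 and 2. Constants in $O(\cdot)$ are absolute unless stated otherwise, and we have not tried to make them small.

A visible unit has $\varphi(b)\ge1/M$, and so $|b|\le\sqrt{2\ln M}$. Gaussian concentration gives $\gamma(|x|>M/2)\le e^{-M}$. Hence $\gamma_H(|z|>M)\le e^{-M}$ for a visible unit.

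For a polynomial or polynomial vector field $g$, let $|g|$ be the Euclidean norm of its monomial coefficients. If its degree is $d\le M^3$, the sum of the absolute values of its coefficients is at most $M^{O(d)}|g|$. This sum is submultiplicative. We also have
$$|g(x)|\le M^{O(d)}|g|\quad(|x|\le2M),\qquad |g(z)|\le M^{O(d)}\|g\|_H\quad(z\in H,\ |z|\le M).\tag{1}$$
For the second bound, expand $g$ in the orthonormal Hermite basis on $H$. There are at most $(n+1)^d$ terms, and each basis polynomial is at most $M^{O(d)}$ in absolute value at $z$.

LEMMA 1 (Carbery and Wright, 2001). *There is an absolute constant $C$ such that, for every Gaussian measure $\mu$ and every polynomial $g$ of degree at most $d$ (where $d\ge1$) that is nonzero in $L^2(\mu)$,*
$$\mu\big(|g|\le t\|g\|_{L^2(\mu)}\big)\le Cd\,t^{1/d}.$$

LEMMA 2. *A univariate polynomial of degree at most $d$ has at least half its maximum absolute value over $[0,\zeta]$ throughout some subinterval of length $\zeta/(4d^2)$.*

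**Proof:** The Markov brothers' inequality states that $\max|p'|\le(2d^2/\zeta)\max|p|$ on this interval. Apply it next to a point where $|p|$ is largest. ■

LEMMA 3. *Let $\ell$ be a unit with hyperplane $H$ and threshold $b$.*

*(a) For any unit $\ell'\ne\pm\ell$, we have $\gamma_H(|\ell'|\le t)\le C(3+|b|)\,t/d(\ell,\ell')$.*

*(b) For any affine $g$, we have $\gamma(|\ell|\le|g|)\le2\|g\|^{1/2}$. In particular, the outputs of $\ell$ and $\ell'$ differ with probability at most $2\|\ell-\ell'\|^{1/2}$.*

**Proof:** For (a), choose the sign of $\ell'$ so that $c=w\cdot w'\ge0$. We have $\|\ell'\|_H^2=1-c^2+(cb-b')^2$. Consequently $|w-w'|\le\sqrt2\,\|\ell'\|_H$, and
$$|b-b'|\le|cb-b'|+(1-c)|b|\le(1+|b|)\|\ell'\|_H.$$
Thus $d(\ell,\ell')\le(3+|b|)\|\ell'\|_H$, and Lemma 1 applies.

For (b), we may assume that $t=\|g\|^{1/2}$ lies in $(0,1]$. Then $\gamma(|\ell|\le t)\le t$ and $\gamma(|g|\ge t)\le t^2$. ■

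Our information about the hyperplanes comes from the following identity.

LEMMA 4. *For every direction $u$ and every compactly supported $C^1$ function $Z$,*
$$\int f\,\partial_uZ\,dx=-\sum_{m=1}^k(w_m\cdot u)\int_{H_m}J_mZ\,dS .$$

**Proof:** Almost every line parallel to $u$ meets the crossed hyperplanes at distinct points and misses the others. Along such a line, $f$ is a step function whose jump at $H_m$ is $\operatorname{sign}(w_m\cdot u)J_m$. Integrate by parts along the line, and then integrate over $u^\perp$. Projection from $H_m$ to $u^\perp$ multiplies area by $|w_m\cdot u|$. ■

## 4. Setting aside the units already found

Fix the scales
$$\omega=M^{-5},\qquad\alpha=M^{-7},\qquad\tau=M^{-12},\qquad\zeta=M^{-27}.$$
The algorithm maintains a list $L$ of units. The list is *sound* if each member is within distance $\alpha$ of a unit of the network and distinct members are more than $2\alpha$ apart. A sound list has at most $k$ members. A unit of the network is *found* if it is within $\alpha$ of a member of $L$.

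Let $S(t)$ be 0 for $t\le1$ and 1 for $t\ge4$. On $[1,4]$, let it be the multiple of $\int_1^t(y-1)^{r+2}(4-y)^{r+2}dy$ that makes it continuous. The *mask* of $L$ is
$$\chi(x)=\big(1-S(|x|^2/M^2)\big)\prod_{\hat\ell\in L}S\big(\hat\ell(x)^2/\omega^2\big).$$
It is a $C^{r+2}$ function with values in $[0,1]$, supported in $|x|\le2M$. The Markov brothers' inequality gives $|S^{(j)}|\le(2r+5)^{2j}$. For a sound list, the partial derivatives of $\chi$ of order at most $r+2$ are therefore bounded by $M^{O(r)}$, and they can be evaluated in that time.

Since thresholds may be large, we also use the rescaled functions $\bar\ell_m=\ell_m/(1+|b_m|)$. From $|b_m|\le|x|+|\ell_m(x)|$ we get
$$|\bar\ell_m(x)|\ge\frac{\min(1,|\ell_m(x)|)}{2M+2}\qquad(|x|\le2M).\tag{2}$$

LEMMA 5. *Let $L$ be sound.*

*(a) The mask vanishes in a neighborhood of the hyperplane of each found unit.*

*(b) If unit $i$ is visible and isolated, the set*
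$$G_i=\{z\in H_i:\ |z|\le M\text{ and }|\ell_m(z)|\ge3\omega\text{ for all }m\ne i\}$$
*has $\gamma_{H_i}$-measure at least $1-2M^{-2}$.*

*(c) Suppose also that unit $i$ is not found. Let $Q$ be a product of at most $r$ functions $\bar\ell_m$ with $m\ne i$. For every integer $s\ge1$ and every polynomial $g$ of degree at most $r$,*
$$\int_{H_i}J_i\,\chi\,Q^{2s}g^2\,\gamma\,dS\ \ge\ M^{-O(rs)}\|g\|_{H_i}^2 .$$

**Proof:** Two units within distance $\alpha$ differ, up to sign, by at most $3M\alpha<\omega$ on the ball $|x|\le2M$. This proves (a).

By Lemma 3(a) and the bound on $|b_i|$, each condition $|\ell_m(z)|\ge3\omega$ fails with probability at most $M^{-3}$. A union bound proves (b).

In (c), each member of $L$ is within $\alpha$ of some unit $m\ne i$. Its absolute value on $G_i$ is therefore at least $2\omega$, so $\chi=1$ there. By (2), $|Q|\ge M^{-O(r)}$ on $G_i$. By Lemma 1, $|g|\ge M^{-4r}\|g\|_{H_i}$ outside a set of $\gamma_{H_i}$-measure $M^{-2}$. The integral of $J_i\gamma$ over the points satisfying all these conditions is at least $v_i-3M^{-2}\ge1/(2M)$. ■

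Part (a) is the reason errors do not accumulate. An approximation to a unit is enough to remove its term from Lemma 4 exactly.

## 5. Detecting a unit: Known direction

Fix a sound list and its mask. We call unit $i$ *exposed in direction $u$* if it is visible, isolated, and not found, if $|w_i\cdot u|\ge1/M$, and if the set $N$ of units crossed by $u$ and not found has at most $r$ elements. We drop the subscript $i$ from $\ell,w,b,H,J$, and put
$$Q=\prod_{m\in N-\{i\}}\bar\ell_m,\qquad P=\ell Q .$$

Let $\mathcal V$ be a space spanned by vector fields $x^ae_j$ of degree at most $r$. A finite family of compactly supported $C^1$ *test functions* $\psi$ defines a linear map $T$ on $\mathcal V$, with one coordinate for each test:
$$(TV)_\psi=\int f\,\operatorname{div}(\psi V)\,dx=\mathbb E\left[y\,\frac{\operatorname{div}(\psi V)(x)}{\gamma(x)}\right].\tag{3}$$
The matrix of $T$ can thus be estimated from examples.

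*Definition 3.* Let $A\ge M^r$. The map $T$ is an *$A$-detector* for $(i,u,N)$ if $Pu\in\mathcal V$, $T(Pu)=0$, and
$$\|w\cdot V\|_H^2\le A\,|V|\,|TV|\qquad\text{for all }V\in\mathcal V.\tag{4}$$

In words, the kernel contains the field $Pu$, and every field that $T$ nearly annihilates is nearly tangent to $H$.

For a coordinate direction $e_j$, let $T_j$ be the map (3) on the fields $pe_j$ with $\deg p\le r$. Its tests are $\chi\gamma x^a$ for the monomials $x^a$ of degree at most $3r$.

LEMMA 6. *If unit $i$ is exposed in direction $e_j$, then $T_j$ is an $M^{O(r)}$-detector for $(i,e_j,N)$.*

**Proof:** For each test $\psi$, the function $P\psi$ vanishes on every hyperplane crossed by $e_j$. The factor $P$ accounts for those in $N$, and the mask accounts for the rest. Lemma 4 gives $T_j(Pe_j)=0$.

Given $V=pe_j$, take $\psi=\chi\gamma Q^2p$. This is a linear combination of the tests, with coefficients of total absolute value at most $M^{O(r)}|V|$. In Lemma 4 with $Z=p\psi$, only unit $i$ contributes. Hence
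$$|w\cdot e_j|\int_HJ\chi Q^2p^2\gamma\,dS\le M^{O(r)}|V|\,|T_jV| .$$
Since $|w\cdot V(x)|\le|p(x)|$, Lemma 5(c) with $s=1$ gives (4). ■

## 6. Detecting a unit: Unknown direction

When $u$ is unknown, we must admit all vector fields of degree at most $r$. Such a field may cross all $k$ hyperplanes, and a polynomial vanishing on all but one of them has degree at least $k-1$. We avoid this cost by differentiating the tests.

Put $s=r+1$. Let $T_*$ be the map (3) on all fields of degree at most $r$, with tests
$$\partial^\beta(\chi\gamma x^a),$$
where $\partial^\beta$ ranges over the partial derivatives of order $s$, and $x^a$ over the monomials of degree at most $2rs$. This definition does not involve $u$.

LEMMA 7. *If unit $i$ is exposed in any direction $u$, then $T_*$ is an $M^{O(r^2)}$-detector for $(i,u,N)$.*

**Proof:** Every test $\psi$ vanishes near the hyperplanes of found units, and $\operatorname{div}(\psi Pu)=\partial_u(P\psi)$. Lemma 4 gives $T_*(Pu)=0$, as before.

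Now fix $V$ and define
$$g=w\cdot V,\qquad\Psi=\chi\gamma\,\ell^sQ^{2s}g,\qquad\psi=\partial_u^s\Psi .$$
The polynomial $\ell^sQ^{2s}g$ has degree at most $s+2s(r-1)+r\le2rs$. So $\psi$ is a linear combination of the tests, with coefficients of total absolute value at most $M^{O(r^2)}|V|$. It follows that
$$\left|\int f\operatorname{div}(\psi V)\,dx\right|\le M^{O(r^2)}|V|\,|T_*V|.\tag{5}$$

To evaluate the integral, consider the vector field
$$W=\sum_{j=0}^{s-1}(-1)^j\,(\partial_u^{\,s-1-j}\Psi)\,\partial_u^{\,j}V .$$
The sum for $\partial_uW$ telescopes. Since $\partial_u^sV=0$, what remains is $\partial_uW=\psi V$. Therefore
$$\operatorname{div}(\psi V)=\partial_uZ,\qquad\text{where } Z=\operatorname{div}W.$$
The function $Z$ is $C^1$ because $\Psi$ is $C^{s+1}$. We apply Lemma 4 to $Z$ and consider four kinds of units.

- Units not crossed by $u$ contribute nothing.
- Found units contribute nothing, because $\Psi$ vanishes near their hyperplanes.
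- If $m\in N-\{i\}$, then $\Psi$ has the factor $\ell_m^{2s}$. Each term of $Z$ contains a derivative of $\Psi$ of order at most $s$, so $Z=0$ on $H_m$.
- On $H$, all derivatives of $\Psi$ of order less than $s$ vanish. The only remaining term of $Z$ is
$$V\cdot\nabla\partial_u^{s-1}\Psi=s!\,(w\cdot u)^{s-1}\chi\gamma\,Q^{2s}g^2 .$$

We conclude that
$$\int f\operatorname{div}(\psi V)\,dx=-s!\,(w\cdot u)^s\int_HJ\chi\,Q^{2s}g^2\gamma\,dS .$$
By Lemma 5(c), the right side has absolute value at least $M^{-O(r^2)}\|g\|_H^2$. Together with (5), this proves (4). ■

## 7. From detectors to weights

### 7.1. Generating candidates

The approximate kernel of a detector may contain many fields that we cannot describe, and the singular values need not have a gap. The routine in figure 1 works regardless. In it, $c$ is a sufficiently large absolute constant.

> ***Find-Candidates***$(T,A)$
>
> 1. Put $\xi=A^{-c}$. From fresh examples, compute an estimate $\hat T$ within $\xi^2$ of $T$ in operator norm.
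> 2. Let $K$ be the span of the right singular vectors of $\hat T$ with singular value at most $\xi$, including its kernel.¹ Let $V_1,\dots,V_q$ be an orthonormal basis of $K$.
> 3. Define $\Gamma(x)=\xi I+\sum_jV_j(x)V_j(x)^{\mathsf T}$ and $D(x)=\det\Gamma(x)$.
> 4. Draw $M^{34}$ points $x\sim\gamma$. For each with $\nabla D(x)\ne0$, output the unit with weights $\hat w=\nabla D(x)/|\nabla D(x)|$ and threshold $\hat w\cdot x$.

*Figure 1.* Subroutine *Find-Candidates*.

The polynomial $D$ is positive and has degree at most $d=2M^2$. It is never expanded, since its gradient can be computed from $\partial_j\log D=\operatorname{tr}(\Gamma^{-1}\partial_j\Gamma)$.

LEMMA 8. *Let unit $i$ be visible, let $|w\cdot u|\ge1/M$, and let $N$ be a set of at most $r$ units containing $i$. Suppose $T$ is an $A$-detector for $(i,u,N)$ and step 1 succeeds. Then, with probability at least $1-e^{-M}$, Find-Candidates outputs a unit within distance $M^{-14}$ of $\ell$.*

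Isolation is not assumed in this lemma.

**Proof:** We show that $D$ changes quickly across $H$ and slowly along it.

*Properties of $K$.* Every $V\in K$ with $|V|=1$ has $|TV|\le2\xi$. Also $|\hat T(Pu)|\le\xi^2|Pu|$, so the orthogonal projection $V^*$ of $Pu$ onto $K$ satisfies $|V^*-Pu|\le\xi|Pu|$. By (1) and (4), there is a bound $B=A^{O(1)}$, independent of $\xi$, such that
$$\sum_j(w\cdot V_j(z))^2\le B^2\xi\qquad(z\in H,\ |z|\le M),\tag{6}$$
$$|V^*|\le B,\qquad|V^*(x)-P(x)u|\le B\xi\qquad(|x|\le2M).\tag{7}$$
In (6) we used that the left side is the maximum of $(w\cdot V(z))^2$ over $V\in K$ with $|V|=1$.

*Comparison with a minor.* Let $D_0(x)$ be the determinant of the quadratic form $\Gamma(x)$ restricted to $u^\perp$. It too is a positive polynomial of degree at most $d$. The Schur complement formula gives
$$D(x)/D_0(x)=\min\{a^{\mathsf T}\Gamma(x)a:\ a\cdot u=1\}.$$
Choosing $a=w/(w\cdot u)$ and using (6), we obtain
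$$D(z)\le2M^2B^2\xi\,D_0(z)\qquad(z\in H,\ |z|\le M).\tag{8}$$
On the other hand, for any $a$ with $a\cdot u=1$, (7) and the Cauchy–Schwarz inequality give
$$|P(x)|\le|a\cdot V^*(x)|+B\xi|a|\le2B\,(a^{\mathsf T}\Gamma(x)a)^{1/2}.$$
Hence
$$D(x)\ge\frac{P(x)^2}{4B^2}\,D_0(x)\qquad(|x|\le2M).\tag{9}$$

*The normal derivative.* Call $z\in H$ *typical* if $|z|\le M$ and $|\ell_m(z)|\ge M^{-2}$ for each $m\in N$ with $|w_m\cdot w|<1/2$. Each such $\ell_m$ has variance at least $3/4$ under $\gamma_H$. So $z\sim\gamma_H$ is typical with probability at least $1-rM^{-2}-e^{-M}\ge1/2$.

Fix a typical $z$, and consider the points $z+tw$ with $0\le t\le\zeta$. Put $\lambda=\zeta/(4d^2)$. By Lemma 2, $D_0(z+tw)\ge D_0(z)/2$ on an interval of length $\lambda$. If $m\in N$ and $|w_m\cdot w|<1/2$, then $|\ell_m(z+tw)|\ge M^{-2}/2$ for all our $t$. For each other $m\in N$, we have $|\ell_m(z+tw)|\ge\lambda/(8r)$ outside a set of $t$ of length at most $\lambda/(2r)$.

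Some point of the interval avoids all these exceptional sets. At that point, (2) gives $|P|\ge M^{-O(r)}$, and (8) and (9) give
$$\frac{D(z+tw)}{D(z)}\ge\frac{M^{-O(r)}}{16M^2B^4\xi}\ge2 .$$
The last inequality holds once $c$ is large enough, because $A\ge M^r$.

Let $D_{\max}$ be the maximum of $D$ on the segment. By the mean value theorem, $|\partial_wD|\ge D_{\max}/(2\zeta)$ somewhere on it. Applying Lemma 2 to $\partial_wD$ shows that
$$|\partial_w\log D|\ge1/(4\zeta)\tag{10}$$
on an interval of length $\lambda$. Thus, if $z\sim\gamma_H$ and $t$ is uniform in $[0,\zeta]$, then with probability at least $1/(8d^2)=1/(32M^4)$ the point $z$ is typical and (10) holds at $z+tw$.

*The tangential derivatives.* Choose an orthonormal basis of $w^\perp$. Condition on $t$ and on all but one coordinate of $z$ in this basis. The remaining coordinate $\eta$ is standard normal, and
$$\partial_\eta\log D=\sum_\rho\frac1{\eta-\rho},$$
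where $\rho$ runs over at most $d$ complex roots, counted with multiplicity. Except with probability $dM^{-8}$, every root is at distance at least $M^{-8}$ from $\eta$. So, except with probability $ndM^{-8}\le1/(64M^4)$, the component of $\nabla\log D$ in $w^\perp$ has length at most $\sqrt n\,dM^8\le M^{11}$.

*The resulting candidate.* Suppose $z$ is typical and both derivative bounds hold at $x=z+tw$. For one choice of sign, $|\hat w\mp w|\le4\zeta M^{11}$ and
$$|\hat w\cdot x\mp b|\le4\zeta M^{11}(M+1)+\zeta.$$
The candidate is therefore within $\zeta M^{13}=M^{-14}$ of $\ell$. Since $\varphi(b+t)\ge1/(2M)$, the set of these points $x$ has Gaussian measure at least $\zeta/(128M^5)\ge M^{-33}$. Step 4 misses it with probability at most $e^{-M}$. ■

### 7.2. Screening candidates

Most candidates are useless. We screen them by measuring the jump of $f$ across their hyperplanes. For a unit $\hat\ell=\hat w\cdot x-\hat b$ with hyperplane $\hat H$ and $|\hat b|\le M$, define
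$$\Delta(\hat\ell)=\varphi(\hat b)\,\mathbb E\big[f(\hat z+t\hat w)-f(\hat z-t\hat w)\big],$$
where $\hat z\sim\gamma_{\hat H}$ and $t$ is uniform in $[\tau,2\tau]$. Equivalently,
$$\Delta(\hat\ell)=\mathbb E\left[y\,\frac{\varphi(\hat b)}{\tau\,\varphi(\hat w\cdot x)}\,\operatorname{sign}(\hat\ell(x))\,\mathbf 1\{\tau\le|\hat\ell(x)|\le2\tau\}\right].$$
The quantity in brackets is bounded by $2/\tau$, so $\Delta$ can be estimated from $M^{O(1)}$ examples.

LEMMA 9. *(a) If $\hat\ell$ is more than $\alpha$ from every unit of the network, then $|\Delta(\hat\ell)|\le M^{-2}$.*

*(b) If $\hat\ell$ is within $M^{-14}$ of a visible, isolated unit, then $|\Delta(\hat\ell)|\ge3/(4M)$.*

**Proof:** The two values of $f$ in the definition agree unless $|\ell_m(\hat z)|\le2\tau$ for some $m$. In case (a), Lemma 3(a) bounds the probability of this by $2kC(3+M)\tau/\alpha\le M^{-2}$.

For (b), let $\ell=\ell_i$ be the nearby unit. Negating $\hat\ell$ negates $\Delta$, so assume $\|\hat\ell-\ell\|\le M^{-14}$. Obtain $z\in H$ and $\hat z\in\hat H$ by projecting the same point $x\sim\gamma$. If $|x|\le M/2$, then $|z-\hat z|\le2M^{-13}$. The points $\hat z\pm t\hat w$ are then at distance less than $\tau$ from $z\pm tw$. They lie on the positive and negative sides of $H$, respectively, and within $3\tau$ of $z$.

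If also $z\in G_i$, every other unit has the same output at both points as at $z$. The difference of the two values of $f$ is then $J(z)$. By Lemma 5(b), these conditions fail with probability $O(M^{-2})$. Since $|\varphi(\hat b)-\varphi(b)|\le M^{-14}$, we get $\Delta(\hat\ell)\ge v_i-O(M^{-2})\ge3/(4M)$. ■

## 8. Main theorem and analysis

Figure 2 gives the complete algorithm. The values of $A$ are those supplied by Lemmas 6 and 7.

> ***Find-First-Layer***$(r,M)$
>
> 1. Start with an empty list $L$.
> 2. Repeat $M$ times:
>    - a. Form the mask of $L$.
>    - b. Run *Find-Candidates* on $T_*$. In the *axial version*, run it instead on each of $T_1,\dots,T_n$.
>    - c. Discard candidates with $|\hat b|>M$. For the others, estimate $\Delta$ to within $1/(8M)$ from fresh examples. Accept those whose estimate has absolute value at least $1/(2M)$.
>    - d. Take the accepted candidates in turn. Add each to $L$ if it is more than $2\alpha$ from all current members. Stop with failure if $|L|$ exceeds $M$.
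> 3. Return $L$.

*Figure 2.* Routine *Find-First-Layer*.

THEOREM 1. *Let $f$ be any network with a unate upper function. With probability at least $1-1/M$, Find-First-Layer returns at most $k$ units, each within distance $M^{-7}$ of a unit of $f$. Every unit of $f$ that belongs to an $r$-peeling is within $M^{-7}$ of a returned unit. The routine makes no membership queries and uses $M^{O(r^2)}$ time and examples.*

*The axial version has the same guarantee for axial $r$-peelings, and uses $M^{O(r)}$ time and examples. In particular, it recovers every visible, isolated unit of a network of overlap $r$.*

**Proof:** The matrix of $T_*$ has $M^{O(r^2)}$ entries. By (3) and the bounds on the mask, each is the mean of a statistic bounded by $M^{O(r^2)}$ and computable in that time. The required accuracy is $M^{-O(r^2)}$. By Hoeffding's inequality, $M^{O(r^2)}$ examples make all matrix estimates and all jump estimates of a round accurate, except with probability $e^{-M}$. The remaining work is polynomial in these quantities. For the maps $T_j$, each exponent $O(r^2)$ becomes $O(r)$.

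Suppose the estimates are accurate. By Lemma 9(a), every accepted candidate is within $\alpha$ of a unit of $f$. Step 2d therefore keeps the list sound.

Suppose that at the start of a round some peeling contains a unit that is not found. The first such unit $i$ is exposed, because all its predecessors are found. Lemma 7, or Lemma 6 in the axial case, provides a detector for it. By Lemma 8, except with probability $e^{-M}$, some candidate is within $M^{-14}$ of $\ell_i$. By Lemma 9(b), this candidate is accepted.

After step 2d, some member of $L$ is within $2\alpha+M^{-14}$ of $\ell_i$. By soundness, that member is within $\alpha$ of some unit $m$, and isolation forces $m=i$. So unit $i$ is now found. Each round finds a new unit until all units of all peelings are found, which takes at most $k\le M$ rounds. The total failure probability is at most $2Me^{-M}\le1/M$. ■

### 8.1. Learning the whole network

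When every unit belongs to a peeling, Theorem 1 solves the credit assignment problem for the first layer.

THEOREM 2. *Let $\mathcal F$ be a class of unate boolean functions that is closed under permuting and negating arguments, and is PAC learnable from examples in polynomial time under every distribution. Networks with $F\in\mathcal F$ whose units form an $r$-peeling are PAC learnable under $\gamma$ in time $(M/\epsilon\delta)^{O(r^2)}$. For axial peelings, the time is $(M/\epsilon\delta)^{O(r)}$. The constants depend only on $\mathcal F$.*

Taking $\mathcal F$ to be the perceptrons, which are learnable by linear programming (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989), covers networks with one hidden layer and arbitrary output weights.

**Proof:** Let $m$ be a polynomial bound on the number of examples the learner for $\mathcal F$ needs for error $\epsilon/2$ and failure probability $\delta/3$. Apply Theorem 1 with $M'=\lceil6Mm/(\epsilon\delta)\rceil$ in place of $M$. The list then has exactly one member for each unit.

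By Lemma 3(b), the outputs of the listed units equal the true hidden outputs, up to a fixed permutation and fixed negations, except with probability $2k(M')^{-7/2}\le\epsilon\delta/(3m)$. Run the learner for $\mathcal F$ on the listed outputs of $m$ fresh examples. Except with probability $\delta/3$, it sees exactly what it would see from the true units. Composing its hypothesis with the listed units adds at most $\epsilon/2$ to the error. ■

### 8.2. Intersections of halfspaces

For intersections, the assumptions of visibility and isolation can both be removed.

THEOREM 3. *Intersections of halfspaces in which each input occurs in at most $r$ halfspaces are PAC learnable under $\gamma$, from examples alone, in time $(rn/\epsilon\delta)^{O(r)}$. The weights and thresholds are arbitrary, and the hypothesis is an intersection of halfspaces.*

**Proof:** Let the target be $X=\bigcap_{i\le k}\{\ell_i\ge0\}$, with repetitions removed. Then $k\le rn$. A preliminary sample lets us, with failure probability $\delta/4$, either return the empty set with error at most $\epsilon$ or conclude that $\gamma(X)\ge\epsilon/2$. In the latter case the hyperplanes are distinct.

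Put $M=\lceil C_1rn/(\epsilon\delta)\rceil^4$ for a large constant $C_1$. With the empty list, run *Find-Candidates* once on each $T_j$.

*Every visible unit has a detector.* Let $i$ be visible, and choose $j$ with $|w_{ij}|\ge n^{-1/2}$. Let $N$ consist of the units that read $x_j$. As in Lemma 6, $T_j(Pe_j)=0$. Put
$$N^-=\{m\in N:\ w_{mj}w_{ij}<0\},\qquad Q_-=\prod_{m\in N^-}\bar\ell_m .$$
For $V=pe_j$, use $\psi=\chi\gamma Q_-^2p$. The terms of Lemma 4 indexed by $N^-$ vanish, and all remaining terms have the same sign. Hence
$$|w_{ij}|\int_{H_i}J_i\chi Q_-^2p^2\gamma\,dS\le M^{O(r)}|V|\,|T_jV| .$$

Let $m\in N^-$. Comparing $j$th weights gives $\|\ell_i-\ell_m\|\ge n^{-1/2}$. On $X$ we have $0\le\ell_i\le\ell_i+\ell_m$, so Lemma 3(b) gives $\|\ell_i+\ell_m\|\ge\epsilon^2/16$. Thus $d(\ell_i,\ell_m)\ge1/M$.

When the list is empty, the proof of Lemma 5(c) needs separation only from the units that occur in the product. It therefore applies to $Q_-$, and $T_j$ is an $M^{O(r)}$-detector. By Lemma 8, except with probability $2Me^{-M}$, every visible unit is within $M^{-14}$ of a candidate.

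*The other units can be omitted.* Let $X'\supseteq X$ be the intersection of the visible halfspaces. A Gaussian measure conditioned on a convex set satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). In particular, the Gaussian area of the boundary of $X$ in the interior of $X'$ is at least
$$\sqrt{2/\pi}\,\min\big(\gamma(X),\gamma(X'-X)\big).$$
This boundary consists of faces that are not visible, so its area is at most $k/M$. Since $\gamma(X)\ge\epsilon/2>2k/M$, it follows that $\gamma(X'-X)\le2k/M$.

*Selecting a hypothesis.* Take both orientations of every candidate. By the preceding steps and Lemma 3(b), some intersection of at most $k$ of these halfspaces has error at most $3k/M$. Draw $\sqrt M$ fresh examples. Except with probability $3k/\sqrt M\le\delta/4$, that intersection classifies them all correctly.

Keep the candidates that contain every positive example, and greedily choose among them to exclude the negative examples (Haussler, 1988). This gives a consistent intersection of $O(k\log M)$ candidates. There are $M^{O(1)}$ candidates, and so $\exp(O(k\log^2M))$ such intersections. The probability that one with error above $\epsilon$ is consistent is at most
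$$\exp\big(O(k\log^2M)-\epsilon\sqrt M\big)\le\delta/4.$$
The failure probabilities sum to at most $\delta$, and the running time is $M^{O(r)}$. ■

### 8.3. The exponent must grow with the overlap

A *statistical query* algorithm sees the data only through expectations of functions bounded by 1, each reported to within a tolerance (Kearns, 1998). *Find-First-Layer* is such an algorithm. Its axial version makes $M^{O(r)}$ queries of tolerance $M^{-O(r)}$.

THEOREM 4. *There is an absolute constant $c_0>0$ with the following property. For each $r$ and all sufficiently large $n$, there is a family of one-hidden-layer networks of overlap $r$ in which every unit is visible and isolated for $M=n$. Any statistical query algorithm that learns this family to error $1/4$, or recovers its first layers as in Theorem 1, needs at least $n^{c_0r}$ queries or a tolerance below $n^{-c_0r}$.*

**Proof:** The theorem of Hobby and Rice (1965) states that any $r$ integrable functions on an interval are orthogonal to some $\pm1$-valued step function with at most $r$ sign changes. After a change of variable, it gives such a function $g$ on $\mathbb R$ with $\int g(t)t^a\varphi(t)\,dt=0$ for $0\le a<r$.

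For a direction $v$, the function $(1+g(v\cdot x))/2$ is a constant plus an alternating sum of the outputs of at most $r$ parallel units. It is therefore a one-hidden-layer network of overlap $r$. Its thresholds depend only on $r$, and each $J_i$ equals 1. So all its units are visible and isolated when $n$ is large.

The Hermite expansion of $g$ has no terms of degree below $r$, so
$$|\mathbb E[g(v\cdot x)g(v'\cdot x)]|\le|v\cdot v'|^r.$$
Put $q=\lfloor n^{r/9}\rfloor$. For large $n$, with positive probability, $q$ random directions have pairwise inner products at most $n^{-1/3}$ in absolute value. We obtain $q$ functions with pairwise correlations at most $q^{-3}$. For any such family, learning to error $1/4$ with tolerance at least $q^{-1/3}$ takes $\Omega(q^{1/3})$ queries (Blum et al., 1994).

Finally, an approximation to the first layer determines which of the $q$ directions was used, and hence determines the target. ■

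Unateness cannot be dropped in this model either. The parity of the signs of an unknown set of inputs has a nonoverlapping first layer, and identifying that set requires exponential resources with statistical queries (Kearns, 1998).

## 9. Conclusion

For Gaussian inputs, overlap sets the exponent of the cost of finding the first layer of a unate perceptron network. With overlap $r$, and with inverse polynomial visibility and separation, the statistical query complexity is $n^{\Theta(r)}$, and our algorithm attains this bound in running time. The problem remains polynomial for fixed $r$ when the overlap is small only in unknown directions, and only after other units have been removed.

Three questions are left open. For unknown directions, we have placed the exponent only between $\Omega(r)$ and $O(r^2)$. For a general output perceptron, we do not know whether visibility and isolation can be dropped from Theorem 2, as they were for intersections. Finally, our proofs differentiate the input density, so they do not apply to the uniform distribution on boolean inputs considered by Hancock, Golea, and Marchand. It would be of interest to know whether overlap plays the same role there.

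## Notes

1. It suffices to compute the singular value decomposition of a matrix within $\xi^2/2$ of an estimate of accuracy $\xi^2/2$, and to call that matrix $\hat T$. No separation between singular values is required.
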